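# Secure Writing on Leaked Dirty Paper: The Gaussian Wiretap Channel with a Rate-Limited State Description at the Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the degraded Gaussian State-Dependent Wiretap Channel (SD-WC), whose i.i.d. Gaussian state is known non-causally at the transmitter. A spy who knows the code sees the state and sends the eavesdropper an arbitrary description of it, of rate $R_S>0$. The message must remain secret for every such description. We derive an explicit upper bound on the secrecy capacity by letting the spy use Wyner–Ziv coding. The bound is achieved without shared randomness if the eavesdropper's noise variance is at least twice the receiver's, or if $R_S\ge0.7$ bit. It is achieved for all parameters given half a bit per channel use of public randomness that the spy does not see. For all parameters, we also determine exactly when the full dirty paper capacity can be kept secret, and we show that no finite-rate description is as harmful as the state itself. The main tool is an entropy power inequality for noise that is only conditionally unbiased.

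## I. Introduction

Wyner's wiretap channel [2] is the basic model of secure communication at the physical layer. In the Gaussian case, with power $P$ and noise variances $N_1<N_2$, its secrecy capacity is [3]

$$C_W=\mathcal C(P/N_1)-\mathcal C(P/N_2),\qquad \mathcal C(x)=\tfrac12\log(1+x).$$

Channels with non-causal Channel State Information (CSI) at the transmitter were solved by Gel'fand and Pinsker [4]. Costa [5] used Gel'fand–Pinsker Coding (GPC) to show that an additive Gaussian state, the dirt, causes no loss of capacity.

The SD-WC combines these models. Mitrpant, Vinck and Luo [6] and Chen and Vinck [7] showed that dirt unknown to the eavesdropper can raise the secrecy rate above $C_W$. El-Halabi et al. [8] found the secrecy capacity of that Gaussian model within half a bit. Key agreement was treated in [9], and an improved general lower bound in [10]. Bafghi, Seyfe, Mirmohseni and Aref [1] instead regard the state as a message that the eavesdropper can decode. They show that the Gaussian secrecy capacity is then $C_W$, and they close by contrasting their assumption with that of [7].

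This contrast raises a question: *how many bits about the dirt does the eavesdropper need to remove the advantage that it gives?* The transmitter cannot be expected to know which bits have leaked. We therefore allow any function of the state of rate $R_S$, in the spirit of the bounded storage model [11]. Rate-limited help to the legitimate users was studied in [12], but we know of no earlier treatment of this adversarial model. Two achievable rates follow from known methods. One is $C_W$. The other comes from privacy amplification [13], which charges a full bit of secrecy for every leaked bit.

In this paper we answer the question for the Gaussian channel of [1] with $N_1<N_2$.

- An explicit function $C^*(R_S)$, given in (7), bounds the secrecy capacity from above (Theorem 2).
- It equals the capacity if $N_2\ge2N_1$, or $R_S\ge0.7$, or a public seed of rate $1/2$ is available that the spy does not see (Theorem 3).
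- Without any of these conditions, the capacity is $\mathcal C(P/N_1)$ exactly when $R_S$ is at most an explicit threshold. It exceeds $C_W$ for every finite $R_S$, and we find the excess to first order as $R_S\to\infty$ (Corollary 1).

Section II defines the model and Section III describes the encoding strategy. Section IV contains the capacity results, and Section V treats the two extreme regimes. Section VI discusses what remains open. The longer proofs are in the appendices.

## II. Channel Model, Definitions and Preliminaries

Logarithms are to base 2, and we ignore the rounding of code sizes to integers. The symbol $\preceq$ denotes the positive semidefinite order. The channel is

$$Y_i=X_i+S_i+\eta_{1i},\qquad Z_i=X_i+S_i+\eta_{2i}.\tag{1}$$

Here $S_i\sim\mathcal N(0,Q)$ and $\eta_{ki}\sim\mathcal N(0,N_k)$ are all independent. We assume $P,Q,R_S>0$ and $0<N_1<N_2$. If $N_2\le N_1$, the secrecy capacity is zero.

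The message $W$ is uniform on a set $\mathcal W$. A public seed $F$, uniform on $2^{nR_0}$ values, is known to the transmitter, the receiver and the eavesdropper. Ordinary codes correspond to $R_0=0$. The variables $W,F,S^n$ are independent. A stochastic encoder maps them to $X^n$ with $E\|X^n\|^2\le nP$, and the decoder estimates $W$ from $(Y^n,F)$.

The spy observes only $S^n$ and reports $J=f(S^n)$. The leakage of a code is

$$\Lambda_n=\sup_f I\big(W;Z^n,F,f(S^n)\big),\tag{2}$$

where $f$ ranges over all measurable functions with at most $2^{nR_S}$ values. In particular, $f$ may depend on the code.

A rate $R$ is achievable if there are codes with $\frac1n\log|\mathcal W|\to R$, vanishing error probability and $\Lambda_n/n\to0$. The supremum of such rates is the secrecy capacity $C_S(R_S,R_0)$.

### A. The Single-Letter Gaussian Model

Let $(X,S)$ be centered and jointly Gaussian with nonsingular covariance. Write $X+S=X'+S'$, where $X'=X-E[X|S]$ and $S'=\kappa S$, and assume $\kappa\ne0$. Put $p=\operatorname{Var}X'$, $q=\operatorname{Var}S'$ and

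$$\alpha_k=\frac p{p+N_k},\qquad m_k=\frac{pN_k}{p+N_k},\qquad D_k=\frac{q(p+N_k)}{p+q+N_k}.\tag{3}$$

The auxiliary variable $V=X'+\alpha S'$ satisfies

$$V=\alpha_2Z+(\alpha-\alpha_2)S'+\Theta,\tag{4}$$

where $\Theta=X'-\alpha_2(X'+\eta_2)\sim\mathcal N(0,m_2)$ is independent of $(S,Z)$. The analogous identity holds for $Y$. Also $D_1=\operatorname{Var}(S'|Y)$ and $D_2=\operatorname{Var}(S'|Z)$. For $0<\gamma<1$, define

$$\begin{aligned}v_Y&=\operatorname{Var}(V|Y)=m_1+D_1(\alpha-\alpha_1)^2,\\ v_E&=\gamma\operatorname{Var}(V|Z)+(1-\gamma)\operatorname{Var}(V|S,Z)=m_2+\gamma D_2(\alpha-\alpha_2)^2,\end{aligned}\tag{5}$$

$$r(p,q,\gamma)=\max_{\alpha\in\mathbb R}\frac{\min\{p,v_E\}}{v_Y}.\tag{6}$$

**Lemma 1.** The maximum in (6) is attained in $[\alpha_1,1]$. It is nondecreasing in $q$, and $1<r\le1+p/N_1$.

*Proof.* Since $\alpha_2<\alpha_1$, reflecting a point $\alpha<\alpha_1$ about $\alpha_1$ preserves $v_Y$ and increases $v_E$. For $\alpha>\alpha_1$, $v_Y$ is increasing. Taking $Z$ to be a degraded version of $Y$ gives

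$$\tfrac12\log\frac{\operatorname{Var}(V|Z)}{v_Y}=I(V;Y|Z)\le I(X+S;Y|Z),$$

with equality at $\alpha=1$. Hence no $\alpha>1$ is better than $\alpha=1$.

With $u=\sqrt{D_1}(\alpha-\alpha_1)\ge0$, we have $v_Y=m_1+u^2$ and

$$v_E=m_2+\gamma\Big(u\sqrt{D_2/D_1}+(\alpha_1-\alpha_2)\sqrt{D_2}\Big)^2.$$

Both $D_2$ and $D_2/D_1$ increase with $q$. Finally, $m_2/m_1\le r\le p/m_1$. ∎

If $X$ has variance $P$ and correlation coefficient $\rho\in[0,1)$ with $S$, then $p=(1-\rho^2)P$ and $q=(\sqrt Q+\rho\sqrt P)^2$. We define

$$C^*(R_S)=\max_{0\le\rho<1}\tfrac12\log r\Big((1-\rho^2)P,\ (\sqrt Q+\rho\sqrt P)^2,\ 2^{-2R_S}\Big).\tag{7}$$

By Lemma 1, $r$ is continuous and tends to 1 as $\rho\to1$. Thus the maximum is attained, and $C^*$ is continuous in $(P,Q,R_S)$. Unless stated otherwise, $\gamma=2^{-2R_S}$.

### B. Known Tools

In (T1) and (T2), $A\in\mathbb R^n$ has finite second moment, and $G$ is standard normal and independent of $(A,\Omega)$. We write $n\mu(t)$ for the minimum mean square error (MMSE) of $A$ given $(\sqrt tA+G,\Omega)$.

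**(T1)** The I-MMSE formula [16] and the Entropy Power Inequality (EPI) [17] give, in nats,

$$\int_0^t\mu=\frac2nI(A;\sqrt tA+G\,|\,\Omega)\ge\ln(1+t\nu),$$

where the inequality holds whenever $h(A|\Omega)\ge\frac n2\ln(2\pi e\nu)$.

**(T2)** The average conditional Fisher information of $A+G$ is $n(1-\mu(1))$ [16]. The isoperimetric inequality for entropy [17] and Jensen's inequality therefore give

$$h(A+G|\Omega)\ge\frac n2\log\frac{2\pi e}{1-\mu(1)}.$$

**(T3)** *Soft covering* [18]. Let $(V,O)$ be nonsingular jointly Gaussian. Send a uniformly chosen word of an i.i.d. $V$-codebook of rate above $I(V;O)$ through the channel from $V$ to $O$. The expected total variation distance of the output law from the i.i.d. law is exponentially small.

**(T4)** *Poisson matching* [19, Lemma 1]. On a Polish space with a σ-finite reference measure, one Poisson process $\Pi$ provides, for every probability density $\pi$, a point $U_\pi\sim\pi$ such that

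$$\Pr\{U_{\pi'}\ne U_\pi\mid U_\pi\}\le\pi(U_\pi)/\pi'(U_\pi).$$

**(T5)** *Yuan's lemma* [20]. If symmetric matrices satisfy $\max\{a^TA_1a,a^TA_2a\}\ge0$ for all $a$, then $\lambda A_1+(1-\lambda)A_2\succeq0$ for some $\lambda\in[0,1]$.

## III. Overview of Encoding Strategy

The transmitter uses a Gaussian GPC codebook of rate close to $I(V;Y)$. The receiver decodes the whole codeword, as in [9], and the message is a hash of the codeword index. The hash function is drawn from a small family and announced in a short preamble. The eavesdropper learns this choice, but the spy's report cannot depend on it.

The difficulty is to bound what $(Z^n,J)$ reveals about the codeword. If $V^n$ were i.i.d., the EPI applied to (4) would bound this by $\frac n2\log(\operatorname{Var}V/v_E)$. That calculation is known from testing against conditional independence [14]. For a fixed codebook, however, $\Theta^n$ is neither Gaussian nor independent of $S^n$, and the spy may exploit its structure. The following lemma needs only a condition on the conditional mean of $\Theta^n$.

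**Lemma 2 (EPI for conditionally unbiased noise).** Fix $c\in\mathbb R$ and $m,\nu>0$. For each $n$, let $(S^n,\Theta^n,\Omega)$ satisfy $E\|S^n\|^2=O(n)$ and

$$E\|\Theta^n\|^2\le nm+o(n),\qquad E\big\|E[\Theta^n|S^n,\Omega]\big\|^2=o(n),$$

$$h(S^n|\Omega)\ge\tfrac n2\log(2\pi e\nu)-o(n).$$

Then

$$I(S^n;cS^n+\Theta^n\,|\,\Omega)\ge n\,\mathcal C(c^2\nu/m)-o(n).$$

*Outline of the Proof.* An unbiased observation improves any estimate of $S^n$ through a linear correction. We integrate this improvement over the signal-to-noise ratio, an idea from Verdú and Guo's proof of the EPI [21]. The full proof is in Appendix A.

**Remark 1.** We take $\Omega=(Z^n,J)$. Since $J$ is a function of $S^n$, the conditional mean in the lemma is $E[\Theta^n|S^n,Z^n]$, which does not involve $f$. This allows a single property of the codebook to handle all spies.

## IV. Results on the Capacity of the SD-WC with a Spy

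### A. Achievable Rate Using GPC

**Theorem 1.** Let $\rho\in[0,1)$ and $\alpha\in\mathbb R$ satisfy

$$v_Y<2^{2R_0}m_2.\tag{8}$$

Then every positive rate

$$R<\frac12\log\frac{\min\{p,v_E\}}{v_Y}\tag{9}$$

is achievable. The codes can be chosen with $\Lambda_n\to0$.

*Outline of the Proof.* Condition (8) says that $R_0+I(V;Y)>I(V;S,Z)$. Exponentially many codewords then remain compatible with $(S^n,Z^n)$, and this makes $\Theta^n$ nearly unbiased. By Lemma 2, no spy lets the eavesdropper place the codeword in a short list. Hashing turns this into secrecy. The full proof is in Appendix B.

### B. Upper Bound Using a Wyner–Ziv Spy

We first treat an eavesdropper who observes $\tilde S_i=S_i+\eta_{3i}$, with independent $\eta_{3i}\sim\mathcal N(0,N_3)$. Write $\xi_i=(X_i,S_i)^T$.

**Lemma 3.** Consider a single-letter Gaussian model with covariance $K\succ0$ and $\kappa\ne0$. Let $p,q$ be its parameters, and put $\gamma'=N_3/(N_3+\operatorname{Var}(S|Z))$. Let $(W,F,\xi^n)$ have any joint law independent of the noises, with $W,F$ finite-valued, such that

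$$\frac1n\sum_iE\,\xi_i\xi_i^T\preceq K,\qquad h(S^n|W,F)\ge\frac n2\log(2\pi eK_{SS})-n\epsilon'.$$

Then

$$I(W;Y^n|F)-\max\big\{n\epsilon',\,I(W;Z^n,\tilde S^n|F)\big\}\le\frac n2\log r(p,q,\gamma').\tag{10}$$

*Outline of the Proof.* We use channel enhancement, as in [24], [25]. The receiver is improved until its observation consists of the eavesdropper's observation and one more scalar. Both constraints are then controlled by a single $2\times2$ error matrix. The full proof is in Appendix C.

**Theorem 2.** For every $R_0\ge0$, $C_S(R_S,R_0)\le C^*(R_S)$.

*Outline of the Proof.* The spy conveys $\tilde S^n$ by Wyner–Ziv coding [15], with $Z^n$ as side information and $N_3$ adapted to the code. Lemma 3 then applies. The full proof is in Appendix D.

### C. Secrecy Capacity

**Theorem 3.** If $N_2\ge2N_1$, or $R_S\ge0.7$, or $R_0\ge1/2$, then

$$C_S(R_S,R_0)=C^*(R_S)=\max_{\rho,\alpha}\ \frac12\log\frac{\min\{p,\ m_2+2^{-2R_S}D_2(\alpha-\alpha_2)^2\}}{m_1+D_1(\alpha-\alpha_1)^2}.$$

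*Proof.* Take a maximizer $(\rho,\alpha)$ with $\alpha\in[\alpha_1,1]$. By Theorems 1 and 2, it suffices to show $v_Y\le2^{2R_0}m_2$. In the case of equality, a small decrease of $\alpha$ gives (8) at an arbitrarily small loss of rate.

Put $t=\alpha-\alpha_1$ and $d=\alpha_1-\alpha_2$, so that $m_2-m_1=pd$. We may assume $v_Y>m_2$, and hence $t>0$. We will show that this forces $v_Y<2m_2$, $N_2<2N_1$ and $R_S<0.7$, which proves the theorem.

Decreasing $\alpha$ cannot improve (6). Hence $v_E\le p$, and the derivative of $v_E/v_Y$ is nonnegative:

$$\frac{D_1t}{v_Y}\le\frac{\gamma D_2(t+d)}{v_E}.\tag{11}$$

Also $v_Y<v_E$, since $r>1$. Let $y=t/(t+d)$. Multiplying (11) by $t$ gives

$$1-\frac{m_1}{m_2}<1-\frac{m_1}{v_Y}\le y\Big(1-\frac{m_2}{v_E}\Big)\le y\alpha_2.\tag{12}$$

First, $\alpha\le1$ implies $v_Y\le\operatorname{Var}(X+S|Y)<N_1$. Thus $v_Y\le\min\{p,N_1\}\le2m_1<2m_2$.

Second, $\alpha\le1$ implies $y\le(1-\alpha_1)/(1-\alpha_2)=m_1/m_2$. Then (12) yields $(1+\alpha_2)m_1>m_2$. By (3), this is equivalent to $N_2<2N_1$.

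Third, suppose $R_S\ge0.7$, so that $\gamma<0.38$. By (11), $y\le\gamma D_2/D_1\le\gamma\alpha_1/\alpha_2$. Since $1-m_1/m_2=pd/m_2>d$, (12) gives $d<\gamma\alpha_1$. Consequently $y<\gamma/(1-\gamma)$ and $t<d\gamma/(1-2\gamma)$. Using $D_1<p/\alpha_1$, we obtain

$$pd<v_Y-m_1=D_1t^2<pd\,\frac{\gamma^3}{(1-2\gamma)^2}<pd,$$

because $0.38^3<0.24^2$. This is a contradiction. ∎

## V. The Two Extreme Regimes: Dirty Paper Scheme

Costa's choice $\rho=0$, $\alpha=\alpha_1$ always satisfies (8). It settles both ends of the trade-off without the conditions of Theorem 3. Define

$$\Gamma=\frac Q{P+Q+N_2}\Big(\frac{N_2-N_1}{P+N_1}\Big)^2.$$

**Corollary 1.** For all $N_1<N_2$, $R_S>0$ and $R_0\ge0$,

$$C_S(R_S,R_0)\ge C_W+\mathcal C\Big(\frac P{N_2}\min\{1,\Gamma2^{-2R_S}\}\Big)>C_W.\tag{13}$$

Moreover:

1. $C_S(R_S,R_0)=\mathcal C(P/N_1)$ if and only if $R_S\le\frac12\log\Gamma$.
2. As $R_S\to\infty$,
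$$C_S(R_S,R_0)-C_W\sim\frac{\log e}2\,\frac{P\Gamma}{N_2}\,2^{-2R_S}.$$

*Proof.* At Costa's choice, $v_Y=m_1$, $p/m_2=1+P/N_2$ and $v_E/m_2=1+\gamma\Gamma P/N_2$. Theorem 1 gives (13), and with it the "if" part of the first claim.

For the "only if" part, the ratio in (6) is at most $p/v_Y\le1+P/N_1$. Equality throughout requires $\rho=0$, $\alpha=\alpha_1$ and $v_E\ge p$, that is, $\gamma\Gamma\ge1$. Now apply Theorem 2, recalling that the maximum in (7) is attained.

For the second claim, write

$$\frac{v_E}{v_Y}=\frac{m_2}{v_Y}\Big(1+\gamma\frac{D_2(\alpha-\alpha_2)^2}{m_2}\Big).$$

The first factor is at most $2^{2C_W}$, with equality only at Costa's choice, because $m_2/m_1$ increases strictly with $p$. Maximizers with $\alpha\in[\alpha_1,1]$ stay away from $\rho=1$, by Lemma 1 and (13). They therefore converge to Costa's choice as $\gamma\to0$. The second factor is then $1+\gamma(\Gamma P/N_2+o(1))$, which matches (13). ∎

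*An Example.* Let $P=N_1=1$, $N_2=9$ and $Q=10$, so that $\Gamma=8$. The full dirty paper capacity of $0.5$ bit can be kept secret against every description of $1.5$ bits per state symbol, and this fails at every larger description rate. At $R_S=1.5$, conceding the whole state gives $C_W\approx0.424$. Subtracting $R_S$ from $I(V;Y)-I(V;Z)$ gives less than $\frac12\log9-1.5\approx0.085$.

**Remark 2.** The binary channel of [1] has no such trade-off. There the transmitter controls $X\oplus S$ freely, so the secrecy capacity is the same whether or not the eavesdropper knows the state.

## VI. Discussions and Conclusions

We have connected the model of [6], [7], where the eavesdropper has no CSI, to that of [1], where it has full CSI. Under the conditions of Theorem 3, the worst spy acts through one simple rule. Each leaked bit divides by four the part of the eavesdropper's error variance about $V$ that is due to the state.

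The capacity is not determined everywhere. Suppose that $N_1<N_2<2N_1$, $R_S<0.7$ and $R_0<1/2$ all hold. Theorems 1 and 2 still meet whenever some maximizer has $v_Y\le2^{2R_0}m_2$. In the remaining cases our proof of conditional unbiasedness does not apply, and we do not know whether $C^*(R_S)$ is achievable.

## Appendix A: Proof of Lemma 2

We work in nats and assume $c\ne0$. Put $A=cS^n+\Theta^n$ and $S_t=\sqrt tS^n+G$, with $G$ standard normal and independent of everything else. Let $n\mu(t)$ be the MMSE of $S^n$ given $(S_t,\Omega)$, and $n\mu_A(t)$ the MMSE given $(S_t,\Omega,A)$. For fixed $T$, data processing and (T1) give

$$I(S^n;A|\Omega)\ge I(S_T;A|\Omega)=\frac n2\int_0^T(\mu-\mu_A)\,dt.\tag{14}$$

Let $\hat S=E[S^n|S_t,\Omega]$. Consider the estimator $\hat S+\beta(A-c\hat S)$, where $\beta=c\mu/(c^2\mu+m)$. Its error is $(1-\beta c)(S^n-\hat S)-\beta\Theta^n$. By Cauchy–Schwarz, the cross term satisfies

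$$E\langle S^n-\hat S,\Theta^n\rangle=E\big\langle S^n-\hat S,E[\Theta^n|S^n,\Omega]\big\rangle=o(n)$$

uniformly in $t$. Since $|\beta|\le1/|c|$, we get, again uniformly in $t$,

$$\mu-\mu_A\ge\psi(\mu)-o(1),\qquad\psi(x)=\frac{c^2x^2}{c^2x+m}.\tag{15}$$

Choose $\nu_n\to\nu$ with $h(S^n|\Omega)\ge\frac n2\ln(2\pi e\nu_n)$, and let $\mu_0(t)=\nu_n/(1+t\nu_n)$. By (T1), $\Delta(t)=\int_0^t(\mu-\mu_0)\ge0$ for all $t$.

The function $\psi$ is convex and increasing on $[0,\infty)$. Hence $w(t)=\psi'(\mu_0(t))$ is nonnegative and decreasing, and

$$\int_0^T[\psi(\mu)-\psi(\mu_0)]\ge\int_0^Tw\,\Delta'=w(T)\Delta(T)-\int_0^Tw'\Delta\ge0.$$

Finally, $\mu_0'=-\mu_0^2$ gives

$$\int_0^T\psi(\mu_0)\,dt=\ln\frac{m+c^2\nu_n}{m+c^2\mu_0(T)}.$$

Substitute these into (14) and (15). Let $n\to\infty$ and then $T\to\infty$. ∎

## Appendix B: Proof of Theorem 1

Since (8) and (9) are strict, we may build the single-letter model with a power slightly below $P$. Put $I_E=\frac12\log(\operatorname{Var}V/v_E)$ and $R_V=I(V;Y)-\epsilon$. For small $\epsilon>0$,

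$$R_0+R_V>I(V;S,Z),\qquad R+2\epsilon<R_V-\max\{I(V;S),I_E\}.\tag{16}$$

Let $|\mathcal W|=2^{nR}$ and $\ell=2^{n(R+\epsilon)}$. We write $g$ for densities in the i.i.d. Gaussian model. A sequence is *negligible* if it decays faster than every power of $1/n$.

### 1) Codebook

Draw words $v^n(\phi,l)$ i.i.d. from the law of $V$, for $\phi\le2^{nR_0}$ and $l\le2^{nR_V}$. For a fixed codebook, define the *reference law* $\mathbb P$ as follows. The pair $(F,L)$ is uniform and $V^n=v^n(F,L)$. The tuples $(S_i,X_i,Y_i,Z_i)$ are drawn independently from the Gaussian conditional law given $V_i$. In particular, $X_i$ is a fixed linear function of $(V_i,S_i)$. Define $\Theta^n$ by (4).

Let $\mathcal T$ be the event that all empirical second moments of $(V^n,S^n,Z^n)$ are within $n^{-1/4}$ of their nominal values. On $\mathcal T$, the Gaussian log-densities of these sequences differ from their nominal means by $o(n)$, uniformly. Let $\mathcal U$ be a $\frac12$-net of the unit sphere in $\mathbb R^n$ with $|\mathcal U|\le5^n$.

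We claim that, for some sequence of codebooks, the following quantities are negligible:

- **(a)** $\mathbb P(\mathcal T^c)$, and the error probability of decoding $L$ from $(F,Y^n)$.
- **(b)** The total variation distance of the law of $(F,S^n)$ from uniform $\times\,g$, and that of the law of $(S^n,Z^n)$ from $g$.
- **(c)** The supremum, over maps $u(s^n,z^n)\in\mathcal U$, of $\mathbb P\big(\mathcal T,\ \langle u(S^n,Z^n),\Theta^n\rangle>n^{1/4}\big)$.

It suffices to bound their averages over the random codebook. For (a), use Bernstein's inequality and the random coding bound with $R_V<I(V;Y)$. For (b), use (T3) and (16).

The quantity in (c) is at most $\int g(s,z)\max_{u\in\mathcal U}\Sigma_u(s,z)\,ds\,dz$, where

$$\Sigma_u(s,z)=2^{-n(R_0+R_V)}\sum_{\phi,l}\frac{g(s,z|v^n(\phi,l))}{g(s,z)}\,1\{\mathcal T,\ \langle u,\Theta^n\rangle>n^{1/4}\}$$

and the indicator is evaluated at $(v^n(\phi,l),s,z)$. For fixed $(s,z,u)$ the terms are independent. Including the prefactor, each lies in $[0,\beta_n]$, where $\beta_n$ is exponentially small by (16). By Bayes' rule and (4),

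$$E\Sigma_u\le\tau_n:=\Pr\{\mathcal N(0,m_2)>n^{1/4}\}.$$

Since $e^x\le1+2x$ on $[0,1]$, we have $Ee^{\Sigma_u/\beta_n}\le e^{2\tau_n/\beta_n}$. Therefore

$$E\max_u\Sigma_u\le2\tau_n+\beta_nn\ln5,$$

which is negligible. This proves the claim, and we fix such codebooks.

### 2) No Spy Produces a Short List

Let $\Omega$ be either $(F,S^n)$ or $(F,Z^n,J)$, where $J=f(S^n)$ has at most $2^{(n+\lceil\sqrt n\rceil)R_S}$ values. We claim that, for all large $n$, all such $f$, and all lists $\mathcal A(\Omega)$ of size $\ell$,

$$\mathbb P\{L\in\mathcal A(\Omega)\}\le n^{-3}.\tag{17}$$

For $\Omega=(F,S^n)$, the probability is at most $\mathbb P(\mathcal T^c)+\ell\,2^{-n(R_V-I(V;S))+o(n)}$, which is negligible.

For $\Omega=(F,Z^n,J)$, suppose that (17) fails for some $f$ and $\mathcal A$ along a subsequence. Let $\mathcal B$ be the intersection of three events: $\{L\in\mathcal A\}$, $\mathcal T$, and the event that the $\mathbb P$-density at $(S^n,Z^n)$ is at most $2g(S^n,Z^n)$. By (a) and (b), $\mathbb P(\mathcal B)\ge n^{-3}/2$. For the rest of this step, all $n$-letter quantities refer to $\mathbb P(\cdot|\mathcal B)$.

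*The index given state and output.* The joint density of $(F,L,S^n,Z^n)$ is at most

$$2^{-n(R_0+R_V+h(S,Z|V))+o(n)}.$$

The second moments give $h(S^n,Z^n)\le nh(S,Z)+o(n)$. Hence

$$H(F,L|S^n,Z^n)\ge n\big(R_0+R_V-I(V;S,Z)\big)-o(n).\tag{18}$$

*The state given output and report.* The density of $(S^n,Z^n)$ is at most $4n^3g$, and $g=2^{-nh(S,Z)+o(n)}$ on its support. Also $h(Z^n)\le nh(Z)+o(n)$ and $H(J)\le nR_S+o(n)$. Thus

$$h(S^n|Z^n,J)\ge\tfrac n2\log(2\pi e\,\gamma D_2/\kappa^2)-o(n).$$

*The bias.* Let $b=E[\Theta^n|S^n,Z^n]$, and choose $u(S^n,Z^n)\in\mathcal U$ with $\langle u,b\rangle\ge\|b\|/2$. On $\mathcal T$ we have $\|\Theta^n\|^2=nm_2+o(n)$. By (c) and the lower bound on $\mathbb P(\mathcal B)$,

$$E\|b\|\le2E\langle u,\Theta^n\rangle\le2n^{1/4}+o(1).$$

Since $\|b\|=O(\sqrt n)$, it follows that $E\|b\|^2=o(n)$.

Lemma 2 now applies with $c=\kappa(\alpha-\alpha_2)$ and side information $(Z^n,J)$. Because $cS^n+\Theta^n=V^n-\alpha_2Z^n$, it gives

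$$I(F,L;S^n|Z^n,J)\ge\tfrac n2\log(v_E/m_2)-o(n).\tag{19}$$

Adding (18) and (19) yields

$$H(F,L|Z^n,J)\ge n(R_0+R_V-I_E)-o(n).$$

On $\mathcal B$, however, $L$ lies in the list, so this entropy is at most $nR_0+\log\ell$. This contradicts (16) and proves (17).

### 3) Hashing

We use the standard existence argument for strong extractors [22]. There are $n^8$ maps $\varphi_\sigma$ from indices to $\mathcal W$ with the following property. If $\sigma$ is uniform and $L$ is independent and uniform on any set of size $\ell$, then $(\sigma,\varphi_\sigma(L))$ is within total variation $n^{-3}$ of uniform.

To see this, choose the maps at random. For a given set and a given test event, Hoeffding's inequality bounds the failure probability by $e^{-2n^2\ell}$. There are at most $2^{nR_V\ell+n^8|\mathcal W|}$ such pairs, so the union bound succeeds for large $n$.

Extend $\mathbb P$ by an independent uniform $\sigma$, and set $W=\varphi_\sigma(L)$. Apply (17) to the $\ell$ most likely indices given $\Omega$. It shows that the conditional law of $L$ is, on average, within $n^{-3}$ of a law whose masses are all at most $1/\ell$. Such a law is a mixture of uniform laws on sets of size $\ell$. Hence, for both choices of $\Omega$,

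$$\big\|\mathbb P_{W,\sigma,\Omega}-\mathrm{Unif}\times\mathrm{Unif}\times\mathbb P_\Omega\big\|_{TV}\le2n^{-3}.\tag{20}$$

### 4) Encoding and Decoding

We reverse the reference law, following [23]. The transmitter draws $\sigma$ uniformly. It then draws $L$ from the $\mathbb P$-conditional law given $(W,\sigma,F,S^n)$, choosing arbitrarily where this law is undefined. It sends the resulting $X^n$, or zero if $\|X^n\|^2>nP$. For large $n$, the latter happens only outside $\mathcal T$.

By (a), (b) and (20) with $\Omega=(F,S^n)$, the joint law of this system is within $O(n^{-3})$ of $\mathbb P$.

The $8\log n$ bits of $\sigma$ are sent in $\lceil\sqrt n\rceil$ further channel uses, with an ordinary code that treats the state as noise. The receiver decodes $\sigma$ and $L$ and outputs $\varphi_\sigma(L)$. Its error probability vanishes, and the overall rate tends to $R$.

For secrecy, give the eavesdropper $\sigma$ and the states and noises of the preamble. Conditioned on those states and noises, the spy's report is a function of $S^n$ of the size allowed in (17), and this function does not depend on $\sigma$. By (20), the conditional law of $W$ given the eavesdropper's view is on average within $\tau=O(n^{-3})$ of uniform, uniformly over spies. The leakage is therefore at most $\tau\log|\mathcal W|+h_2(\tau)\to0$, where $h_2$ is the binary entropy function. ∎

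## Appendix C: Proof of Lemma 3

An observation $A\xi+\mathcal N(0,I)$ has precision $H=A^TA$. In the Gaussian model, its error matrix is $(K^{-1}+H)^{-1}$. Under our second-moment hypothesis, the same linear estimator has an average error matrix no larger than this. An observation of smaller precision is a degraded version of one of larger precision.

Let $M_Y$ and $M_E$ be the Gaussian error matrices for $Y$ and for $(Z,\tilde S)$. Let $M_S=\operatorname{Cov}(\xi|S)=\operatorname{diag}(p,0)$.

### 1) Enhancement

By (4), $\operatorname{Var}(V|Z,\tilde S)$ equals $v_E$ with $\gamma=\gamma'$. Every linear form $a^T\xi$ is a multiple of some $V$ or of $S$. Thus, with $r=r(p,q,\gamma')$,

$$\min\{a^TM_Sa,\ a^TM_Ea\}\le r\,a^TM_Ya\qquad\text{for all }a.$$

Fix $r'>r$. By (T5) and a small perturbation of $\lambda$, there is $\lambda\in[0,1)$ such that

$$0\prec M_0:=\frac{\lambda M_S+(1-\lambda)M_E}{r'}\preceq M_Y.$$

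Evaluating this at the form $V$ with $\alpha=\alpha_1$ gives

$$\lambda p+(1-\lambda)m_2\le r'm_1<r'm_2.$$

Also $M_E\succeq\operatorname{Cov}(\xi|S,Z)=(m_2/p)M_S$. Together these imply $M_0\preceq M_E$.

The precision of $(Z,\tilde S)$ has rank two and that of $Y$ has rank one, so $M_Y\not\preceq M_E$. Let $M_1$ be the last point of the segment from $M_0$ to $M_Y$ that satisfies $M_1\preceq M_E$. Then $M_0\preceq M_1\preceq M_Y$, and $M_E-M_1$ is singular. Hence, for some $\delta\in\mathbb R^2$,

$$M_1^{-1}=M_E^{-1}+\delta\delta^T.\tag{21}$$

Let $G_i=\delta^T\xi_i+\eta_{4i}$ with independent standard normal noise, and put $O_i=(Z_i,\tilde S_i,G_i)$. This observation has Gaussian error matrix $M_1$. Therefore $I(W;Y^n|F)\le I(W;O^n|F)$.

### 2) Two Bounds

Let $B\preceq M_1$ be the MMSE matrix of $\xi_i$ given $(O^n,W,F)$, averaged over $i$. The maximum entropy property and $\det K=pK_{SS}$ give

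$$\begin{aligned}I(W;O^n|F)&\le I(\xi^n;O^n)-h(S^n|W,F)+h(S^n|O^n,W,F)\\&\le\frac n2\log\frac{pB_{SS}}{\det M_1}+n\epsilon'.\end{aligned}\tag{22}$$

In particular, $B_{SS}>0$. Next, use linear estimation for the first entropy below and (T2) for the second. Since $1+\delta^TM_E\delta=\det M_E/\det M_1$,

$$\begin{aligned}I(W;O^n|F)-I(W;Z^n,\tilde S^n|F)&=h(G^n|Z^n,\tilde S^n,F)-h(G^n|Z^n,\tilde S^n,W,F)\\&\le\frac n2\log\frac{(1-\delta^TB\delta)\det M_E}{\det M_1}.\end{aligned}\tag{23}$$

### 3) Reduction to One Linear Form

Let $b=(B_{XS},B_{SS})^T/\sqrt{B_{SS}}$. Then $bb^T\preceq B\preceq M_1$, so

$$b_S^2\ge B_{SS},\qquad(\delta^Tb)^2\le\delta^TB\delta,\qquad b^TM_1^{-1}b\le1.$$

Move $b$ along a line orthogonal to $\delta$ until it meets the ellipse $b^TM_1^{-1}b=1$. This preserves $\delta^Tb$. By convexity, $b_S^2$ has not decreased at one of the two endpoints. Take that endpoint and set $a=(b_S,-b_X)^T$.

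Every positive definite $2\times2$ matrix $M$ satisfies $a^TMa=(\det M)\,b^TM^{-1}b$. With (21), this gives

$$a^TM_1a=\det M_1,\qquad a^TM_Ea\ge(1-\delta^TB\delta)\det M_E.$$

Also $a^TM_Sa=pb_S^2\ge pB_{SS}$. The smaller of the two ratios in (22) and (23) is therefore at most

$$\frac{\min\{a^TM_Sa,\ a^TM_Ea\}}{a^TM_1a}\le r'\,\frac{a^TM_0a}{a^TM_1a}\le r'.$$

Letting $r'\downarrow r$ proves (10). ∎

## Appendix D: Proof of Theorem 2

Take codes achieving a rate $R$, and fix $0<\epsilon<\min\{Q,R_S\}$.

### 1) Fixing the Empirical Covariance

The matrices $\hat K_n=\frac1n\sum_i\xi_i\xi_i^T$ have expected trace at most $P+Q$. Pass to a subsequence along which they converge in law. The support of the limit contains a matrix $K^0$ with $K^0_{SS}=Q$ and $K^0_{XX}\le P$.

Choose $K\succ K^0$ with diagonal $(P+\epsilon,Q+\epsilon)$ and $K_{XS}\ne-K_{SS}$, so that $\kappa\ne0$. By the portmanteau theorem, the event

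$$\mathcal G=\{\hat K_n\prec K,\ \|S^n\|^2>n(Q-\epsilon)\}$$

has probability bounded away from zero for large $n$.

Conditioning on $\mathcal G$ keeps the noises independent of $(W,F,\xi^n)$. It increases the error probability and the density of $(W,F,S^n)$ by at most a constant factor. Under the conditional law we therefore have $H(W|F)\ge nR-o(n)$. Fano's inequality and the same density bound give, for large $n$,

$$I(W;Y^n|F)\ge nR-o(n),\qquad h(S^n|W,F)\ge\tfrac n2\log(2\pi eK_{SS})-n\epsilon',\tag{24}$$

where $\epsilon'=O(\epsilon)$.

### 2) The Spy

In the Gaussian model with covariance $K$, write $E[S|Z]=\theta Z$ and $D=\operatorname{Var}(S|Z)$. Choose $N_3$ with $\mathcal C(D/N_3)=R_S-\epsilon$, so that $\gamma'=2^{-2(R_S-\epsilon)}$.

Apply (T4) on $\mathbb R^n\times\{1,\dots,2^{nR_S}\}$, with $\Pi$ independent of the communication system. The spy selects $(\tilde S^n,J)$ according to $\mathcal N(S^n,N_3I)\times\mathrm{Unif}$ and reports $J$. Then $\tilde S^n-S^n$ is Gaussian noise independent of $(W,F,\xi^n,Y^n,Z^n)$. The eavesdropper selects $(\hat S^n,J)$ according to $\mathcal N(\theta Z^n,(D+N_3)I)$ times the point mass at $J$.

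By (T4), applied for each value of $J$, the conditional probability that $\hat S^n\ne\tilde S^n$ is at most

$$2^{-n\epsilon}\exp\Big(\frac{\|\tilde S^n-\theta Z^n\|^2}{2(D+N_3)}-\frac{\|\tilde S^n-S^n\|^2}{2N_3}\Big).$$

Given $\mathcal G$, the law of large numbers for the noises shows that, in probability, the first squared norm is at most $n(D+N_3)+o(n)$ and the second is $nN_3+o(n)$. Hence $\Pr\{\hat S^n\ne\tilde S^n\mid\mathcal G\}\to0$.

For each value of $\Pi$, the report is a function allowed in (2). Thus $I(W;Z^n,F,J,\Pi)\le\Lambda_n$ under the original law. Under the law conditioned on $\mathcal G$, it follows that

$$I(W;Z^n,\tilde S^n|F)\le\frac{\Lambda_n+1}{\Pr(\mathcal G)}+1+\Pr\{\hat S^n\ne\tilde S^n\mid\mathcal G\}\log|\mathcal W|=o(n).\tag{25}$$

### 3) Conclusion

Apply Lemma 3 to the conditional law. With (24) and (25), it gives

$$R\le\tfrac12\log r(p,q,\gamma')+O(\epsilon).$$

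Let $\rho$ be the absolute correlation coefficient of $K$. Then $p=(1-\rho^2)K_{XX}$ and $q\le(\sqrt{K_{SS}}+\rho\sqrt{K_{XX}})^2$. By Lemma 1, $\frac12\log r(p,q,\gamma')$ is at most the value of (7) at $(P+\epsilon,Q+\epsilon,R_S-\epsilon)$. Letting $\epsilon\to0$ gives $R\le C^*(R_S)$. ∎
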